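# A Short Proof for the Homogeneous Model of Monotone Mixed Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lin and Yoshise on the homogeneous model for monotone mixed complementarity problems over symmetric cones. For a continuous monotone map that is injective in the free variable, we show the following. (a) The model has a bounded path issuing from a trivial point. (b) The accumulation points of the path solve the model asymptotically. (c) If the problem is solvable, each of them yields a solution. (d) If the problem is strongly infeasible, each of them yields a certificate of infeasibility. The proof uses one algebraic identity, textbook facts on Jordan algebras, and invariance of domain. It needs neither the homeomorphism theorem for the interior point map nor a separation argument, and it removes the Lipschitz and $z$-boundedness hypotheses. Two of the original assertions omit the monotonicity that their proofs use; we show by examples that it is needed.

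2020 Mathematics Subject Classification: 90C33, 90C25, 90C51.

*Keywords:* Complementarity problem, symmetric cone, homogeneous model, central path, infeasibility certificate.

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ of rank $r$, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Throughout, $\psi=(\psi_1,\psi_2):K\times\mathbb R^m\to V\times\mathbb R^m$ is continuous. We study the mixed complementarity problem

$$
\text{(MiCP)}\qquad
\begin{array}{ll}
\text{Find} & (x,y,z)\in K\times K\times\mathbb R^m\\[2pt]
\text{such that} & F(x,y,z):=\begin{pmatrix}y-\psi_1(x,z)\\ \psi_2(x,z)\end{pmatrix}=0,\quad x\circ y=0.
\end{array}
\tag{1}
$$

Andersen and Ye [1] introduced a homogeneous model for the monotone problem with $K=\mathbb R^n_+$ and $m=0$. Yoshise [15] carried it over to symmetric cones, and Lin and Yoshise [10] added the free variable $z$. Their main result, Theorems 3.1 and 3.2 of [10], gives four properties under conditions recalled in Sec. 2:

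(a) A bounded path issues from a trivial point, whether or not the MiCP is feasible.

(b) Each accumulation point of the path is an asymptotic solution of the model.

(c) If the MiCP is solvable, each accumulation point yields a solution.

(d) If the MiCP is strongly infeasible, each accumulation point yields a certificate of infeasibility.

For (d), they also assume that $\psi$ is Lipschitz continuous.

The proof in [10] rests on two theorems of [15], which extend work of Monteiro and Pang [12]. One says that the interior point map $(x,y,z)\mapsto(x\circ y,F(x,y,z))$ is a homeomorphism on a suitable set. The other says that the image of this set under $F$ is open and convex. Property (d) is then obtained by separating that image from the origin and analyzing the eigenvalues of $\psi_1$ along a ray. This is the longest argument of [10], and the one that needs the Lipschitz condition.

In this paper, three observations replace these steps.

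1. Only pairs with $x\circ y=te$ matter. Substituting $y=tx^{-1}$ gives a map whose injectivity is immediate.
2. By homogeneity, the path point with parameter $t$ has the same residual as $t$ times the starting point. Comparing the two gives a bound that also proves existence, so no convexity theorem is needed.
3. Along the path, the residual of the original problem is the homogeneous variable $\kappa$ times the initial residual. Strong infeasibility therefore bounds $\kappa$ from below by its very definition.

We obtain (a)–(d) under the following assumption alone.

**Assumption 1.1.**

(i) *$\psi$ is monotone: $\langle w-w',\psi(w)-\psi(w')\rangle\ge0$ for all $w,w'\in K\times\mathbb R^m$.*

(ii) *For each $x\in\operatorname{int}K$, the map $z\mapsto\psi(x,z)$ is injective.*

Several ingredients are known. Continuation by invariance of domain and an a priori bound is a classical scheme (cf. [9, 12]). Interior paths have also been constructed through maximal monotone operators [6, 14]. The scaling of residuals behind the third observation is familiar from self-dual embeddings of linear conic programs (cf. [11]). Our proof of Theorem 3.2(iii) is the maximal complementarity argument of [7, 1, 10], shortened by taking the limit first.

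Among later works, O'Donoghue [13] treats the embedding for affine maps, and Banjac [2] gives an embedding for convex minimization. Cummins, Santamaria and O'Donoghue [3] also eliminate the slack variable and bound $\tau$ and $\kappa$ from below, for a different, regularized path of a quadratic cone program. These three papers do not treat general nonlinear monotone $\psi$.

Sec. 2 collects the standard facts that we use. Sec. 3 states the two theorems, numbered as in [10]; their proofs are in the Appendix. Sec. 4 concerns one point about hypotheses. Theorems 3.1(v) and 3.2(iii) of [10] do not list the monotonicity of $\psi$, although their proofs invoke it. We state it explicitly and show that both assertions are false without it. Sec. 5 treats quadratic optimization.

**Definition 1.2.** *The MiCP is infeasible if $F$ has no zero in $K\times K\times\mathbb R^m$. It is strongly infeasible if*

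$$\rho:=\inf\{\|F(x,y,z)\|:\ x,y\in\operatorname{int}K,\ z\in\mathbb R^m\}>0.$$

## 2. Preliminaries

Product spaces carry the sum of the inner products of their factors. The following facts hold in every Euclidean Jordan algebra; see [4, Chapters II and III] and [5].

**Proposition 2.1.**

(i) *If $x,y\in K$, then $\langle x,y\rangle\ge0$, with equality if and only if $x\circ y=0$.*

(ii) *An element $x$ lies in $\operatorname{int}K$ if and only if its eigenvalues are positive. Their sum is $\langle e,x\rangle$, the sum of their squares is $\|x\|^2$, and their reciprocals are the eigenvalues of $x^{-1}$. For $0<\alpha\le\beta$, the elements with all eigenvalues in $[\alpha,\beta]$ form a compact set.*

(iii) *For $x\in\operatorname{int}K$, the linear map $y\mapsto x\circ y$ is positive definite. Hence $x\circ y=te$ if and only if $y=tx^{-1}$.*

(iv) *Inversion is smooth on $\operatorname{int}K$ and has a negative definite derivative. Hence $\langle x-y,x^{-1}-y^{-1}\rangle<0$ for distinct $x,y\in\operatorname{int}K$.*

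The only other result needed for the main theorems is Brouwer's invariance of domain [8, Theorem 2B.3].

**Theorem 2.2.** *If $\Omega\subseteq\mathbb R^N$ is open and $G:\Omega\to\mathbb R^N$ is continuous and injective, then $G(\Omega)$ is open and $G^{-1}$ is continuous on it.*

To cover the hypotheses of [10] as well, we consider the following conditions on a continuous map $\Phi$ of the variable $p=(u,v,z)$. Here $u,v$ lie in a Euclidean space $W$, $z\in\mathbb R^m$, and $\Phi$ takes values in $W\times\mathbb R^m$.

**Assumption 2.3.** *On the domain of $\Phi$:*

(i) *$\Phi(p)=\Phi(p')$ implies $\langle u-u',v-v'\rangle\ge0$.*

(ii) *($z$-boundedness) Along any sequence on which $u$, $v$ and $\Phi(p)$ are bounded, $z$ is bounded.*

(iii) *($z$-injectivity) $\Phi(u,v,z)=\Phi(u,v,z')$ implies $z=z'$.*

Assumption 2.2 of [10], which we call the *Lin–Yoshise conditions*, consists of (ii), (iii) and a stronger form of (i). It asks for continuous maps $\phi$ and $c$, with $c(a,a)=0$ for all $a$, such that

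$$\langle u-u',v-v'\rangle\ge\langle\Phi(p)-\Phi(p'),\phi(p)-\phi(p')\rangle+c(\Phi(p),\Phi(p'))\tag{2}$$

for all $p,p'$ in the domain. Thus these conditions imply Assumption 2.3. For $\Phi=F$ they also imply Assumption 1.1(ii).

## 3. The Homogeneous Model for the MiCP

The product algebra $V_{\rm H}=V\times\mathbb R$ has cone $K_{\rm H}=K\times\mathbb R_+$, identity $e_{\rm H}=(e,1)$ and rank $\nu=r+1$. We write

$$u=(x,\tau),\quad v=(y,\kappa),\quad p=(u,v,z),\quad \hat p=(u,-z),\quad w=(x,z)/\tau,$$

and similarly for points carrying primes or stars. Call $p$ *admissible* if $x\in K$ and $\tau>0$. On admissible points define the continuous map

$$F_{\rm H}(p):=\begin{pmatrix}y-\tau\psi_1(w)\\ \kappa+\tau\langle w,\psi(w)\rangle\\ \tau\psi_2(w)\end{pmatrix}\in V_{\rm H}\times\mathbb R^m.\tag{3}$$

The homogeneous model (HMiCP) of [10] asks for $u,v\in K_{\rm H}$ and $z$ with $F_{\rm H}(p)=0$ and $u\circ v=0$. To allow $\tau=0$, it is understood asymptotically. Put

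$$D:=\operatorname{int}K_{\rm H}\times\operatorname{int}K_{\rm H}\times\mathbb R^m.$$

A point $p^*$ is *asymptotically feasible* if it is the limit of points $p^k\in D$ with $F_{\rm H}(p^k)\to0$. It is an *asymptotic solution* if also $u^*\circ v^*=0$. As in [10], the conditions of Sec. 2 for $F_{\rm H}$ refer to the domain $D$.

Two properties can be read off from (3):

(H1) $F_{\rm H}(\lambda p)=\lambda F_{\rm H}(p)$ for $\lambda>0$.

(H2) Deleting the middle component of $F_{\rm H}(p)$ leaves $\tau F(x/\tau,y/\tau,z/\tau)$.

Expanding the inner product and using $(x,z)=\tau w$ gives, for admissible $p$ and $p'$, the identity

$$\langle\hat p,F_{\rm H}(p')\rangle=\langle u,v'\rangle+\tau\tau'\langle w'-w,\psi(w')\rangle.\tag{4}$$

In particular,

$$\langle\hat p,F_{\rm H}(p)\rangle=\langle u,v\rangle.\tag{5}$$

If $\psi$ is monotone, adding (4) to the same identity with $p$ and $p'$ exchanged yields

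$$\langle u,v'\rangle+\langle u',v\rangle\le\langle\hat p,F_{\rm H}(p')\rangle+\langle\hat p',F_{\rm H}(p)\rangle.\tag{6}$$

Let $p'$ run through the sequence defining an asymptotic solution $p^*$. For monotone $\psi$ we obtain

$$\langle u,v^*\rangle+\langle u^*,v\rangle\le\langle\hat p^*,F_{\rm H}(p)\rangle\quad\text{for every admissible }p.\tag{7}$$

Finally, put $p^0=(e_{\rm H},e_{\rm H},0)$ and $f^0=F_{\rm H}(p^0)$. The path of [10] is defined by

$$p\in D,\qquad u\circ v=te_{\rm H},\qquad F_{\rm H}(p)=tf^0.\tag{8}$$

Its accumulation points are always taken as $t\to0$.

**Theorem 3.1.** *Parts* (i)–(iv) *hold for every continuous $\psi$.*

(i) *Write $F_{\rm H}(p)=(v-\psi_{{\rm H}_1}(u,z),\ \psi_{{\rm H}_2}(u,z))$. Then $\langle u,\psi_{{\rm H}_1}(u,z)\rangle+z^T\psi_{{\rm H}_2}(u,z)=0$ at every admissible point.*

(ii) *Every asymptotically feasible point of the HMiCP is an asymptotic solution.*

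(iii) *The HMiCP has an asymptotically feasible point.*

(iv) *The MiCP is solvable exactly when some asymptotic solution has $\tau^*>0$. For any such solution, $(x^*,y^*,z^*)/\tau^*$ solves the MiCP.*

(v) *Under Assumption 1.1, the MiCP is strongly infeasible exactly when some asymptotic solution has $\kappa^*>0$. For any such solution, $(\bar x,\bar y,\bar z):=(x^*,y^*,z^*)/\kappa^*$ is a certificate of infeasibility:*

$$1+\langle x,\bar y\rangle+\langle\bar x,y\rangle\le\langle(\bar x,-\bar z),F(x,y,z)\rangle\quad\text{on }K\times K\times\mathbb R^m.\tag{9}$$

At a zero of $F$, (9) would read $\langle x,\bar y\rangle+\langle\bar x,y\rangle\le-1$, which is impossible because $\bar x,\bar y\in K$. Thus the pair $(\bar x,\bar y)$ named in [10] proves infeasibility.

**Theorem 3.2.** *Suppose that $\psi$ satisfies Assumption 1.1, or that $F_{\rm H}$ satisfies Assumption 2.3.*

(i) *For each $t\in(0,1]$, the system* (8) *has a unique solution $p(t)$, and $p(1)=p^0$.*

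(ii) *The map $t\mapsto p(t)$ is continuous and bounded. Its accumulation points are asymptotic solutions.*

(iii) *Let $\psi$ be monotone. If some asymptotic solution has $\tau^*>0$, then $\inf_t\tau(t)>0$. If some asymptotic solution has $\kappa^*>0$, then $\inf_t\kappa(t)>0$.*

(iv) *Along the path,*

$$F\left(\frac{x(t)}{\tau(t)},\frac{y(t)}{\tau(t)},\frac{z(t)}{\tau(t)}\right)=\kappa(t)\,F(e,e,0).\tag{10}$$

*Hence, if the MiCP is strongly infeasible, then $\kappa(t)\ge\rho/\|F(e,e,0)\|>0$ for all $t$.*

In [10], the Lin–Yoshise conditions are imposed on $F$ in Theorem 3.1 and on $F_{\rm H}$ in Theorem 3.2. By Sec. 2, they imply our hypotheses, apart from the monotonicity in Theorems 3.1(v) and 3.2(iii), which is discussed in Sec. 4. Theorem 3.2(iv) does not appear in [10].

**Corollary 3.3.** *Under Assumption 1.1, properties* (a)–(d) *hold.*

*Proof.* Theorem 3.2(i), (ii) give (a) and (b). Theorems 3.1(iv) and 3.2(iii) give (c). Theorems 3.2(iv) and 3.1(v) give (d). ∎

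## 4. The Monotonicity Condition on the Function $\psi$

The paper [10] concerns monotone problems. Its proof of Theorem 3.1(v) invokes the monotonicity of $\psi$. Its proof of Theorem 3.2(iii) invokes that of $(\psi_{{\rm H}_1},\psi_{{\rm H}_2})$, which gives the monotonicity of $\psi$ on setting $\tau=1$. We show that the Lin–Yoshise conditions cannot replace this hypothesis. Nothing in this section is used in the proofs of the theorems.

**Proposition 4.1.** *There is a solvable MiCP, with $\psi$ linear and $F$ satisfying the Lin–Yoshise conditions, whose model has an asymptotic solution with $\kappa^*>0$.*

*Proof.* Take $K=\mathbb R_+$, $m=1$ and $\psi(x,z)=(0,-z)$. The origin solves the MiCP. The map $F=(y,-z)$ is $z$-bounded and $z$-injective, and it satisfies (2) with $\phi=(x,0)$ and $c=0$. However, $F_{\rm H}=(y,\kappa-z^2/\tau,-z)$ tends to $0$ along $x=y=\tau=\varepsilon^2$, $z=\varepsilon$, $\kappa=1$ as $\varepsilon\downarrow0$. ∎

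**Proposition 4.2.** *There is an MiCP for which both $F$ and $F_{\rm H}$ satisfy the Lin–Yoshise conditions and some asymptotic solution has $\kappa^*>0$, but $\kappa(t)\to0$ as $t\to0$.*

*Proof.* Take $K=\mathbb R_+$ and $m=2$. For $b_1>x\ge0$ and $b_2>0$ put

$$g=\frac1{(b_1-x)b_2},\qquad \Theta(x,b)=g+\tfrac12b_1^2+b_2\log b_2-b_2.$$

Since $\log g$ is convex, so is $\Theta$. Its gradient is $(s,\zeta)$, where $s=b_2g^2$ and $\zeta=(b_1-s,\ \log b_2-g/b_2)$. Set

$$z=(b_1-s-g/b_1,\ \log b_2).\tag{11}$$

For fixed $x$ and $b_2$, the coordinate $z_1$ runs from $-\infty$ to $\infty$, with positive derivative, as $b_1$ runs over $(x,\infty)$. Thus (11) determines $b$ as a continuous function of $(x,z)\in\mathbb R_+\times\mathbb R^2$. Define $\psi(x,z)=(s,b)$. Direct calculation gives

$$xs+z^Tb=xs+\zeta^Tb=b_1^2+b_2\log b_2-2g.\tag{12}$$

*The conditions hold.* Both $F$ and $F_{\rm H}$ are $z$-injective by (11). From $g/b_1\le s$ and $1/b_2\le sb_1^2$ we get $|z_1|\le b_1+2s$ and $|z_2|\le s+2b_1+b_2$. So $\|z\|\le C\|\psi(x,z)\|$ for a constant $C$, and both maps are $z$-bounded.

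Convexity of $\Theta$ gives

$$(x-x')(s-s')+(\zeta-\zeta')^T(b-b')\ge0.$$

This is (2) for $F$, with $\phi=(x,-\zeta)$ and $c=0$. For $F_{\rm H}$, put $\phi(p)=(u,-\tau\zeta(w))$ and $\tilde w=(x/\tau,\zeta(w))$. By (12), identity (4) remains true with $\phi(p)$ in place of $\hat p$ and $\tilde w'-\tilde w$ in place of $w'-w$. Therefore

$$\langle u-u',v-v'\rangle-\langle F_{\rm H}(p)-F_{\rm H}(p'),\phi(p)-\phi(p')\rangle=\tau\tau'\langle\tilde w-\tilde w',\psi(w)-\psi(w')\rangle\ge0.$$

*An asymptotic solution.* Let $w_\varepsilon$ be the point with first coordinate $1$ and $b=(2,\varepsilon)$. There $g=s=1/\varepsilon$. Take $\tau=\varepsilon$, $y=1$, $\kappa=2$ and

$$(x,z)=\varepsilon w_\varepsilon=(\varepsilon,\ 2\varepsilon-\tfrac32,\ \varepsilon\log\varepsilon).$$

Then $F_{\rm H}=(0,\ 4\varepsilon+\varepsilon^2\log\varepsilon,\ 2\varepsilon,\ \varepsilon^2)\to0$ as $\varepsilon\downarrow0$. The limit point has $u^*=0$ and $\kappa^*=2$.

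*The path.* It exists and is bounded by Theorem 3.2. Suppose that $\kappa(t)\to\bar\kappa>0$ along a sequence $t\to0$, and evaluate $b,g,s$ at $w(t)$. Then $\tau=t/\kappa\to0$. By (10), $b$ tends to $\bar\kappa\psi_2(1,0)$, which has positive entries. The middle component of $F_{\rm H}$ tends to $0$, so (12) gives $\tau g\to\bar\kappa/2$. Hence $\tau s=b_2(\tau g)^2/\tau\to\infty$. This is impossible, since $y-\tau s\to0$ and $y$ is bounded. ∎

## 5. Application to Convex Quadratic Optimization over $K$

In [10, Sec. 4], the conditions on $F$ and $F_{\rm H}$ are verified separately for affine monotone maps whose $z$-coefficient has rank $m$. Such maps satisfy Assumption 1.1, so this verification is no longer needed. For example, consider

$$\text{(QO)}\qquad\text{Minimize }\ \tfrac12z^TQz+c^Tz\quad\text{subject to }\ b-Az\in K,$$

where $A:\mathbb R^m\to V$ is linear and $Q$ is symmetric positive semidefinite. Its Karush–Kuhn–Tucker system is the MiCP with $\psi(x,z)=(b-Az,\ Qz+c+A^*x)$.

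**Corollary 5.1.** *If $\ker A\cap\ker Q=\{0\}$, and in particular if $A$ has rank $m$, then* (a)–(d) *hold for this system.*

*Proof.* We have $\langle w-w',\psi(w)-\psi(w')\rangle=(z-z')^TQ(z-z')\ge0$ for $w=(x,z)$ and $w'=(x',z')$. The kernel condition is Assumption 1.1(ii). Apply Corollary 3.3. ∎

## Appendix

We prove Theorem 3.2 first, since the path supplies the certificate in Theorem 3.1(v).

### A. Proof of Theorem 3.2

(i), (ii) Under either hypothesis, $F_{\rm H}$ satisfies (i) and (iii) of Assumption 2.3. Indeed, suppose that Assumption 1.1 holds and $F_{\rm H}(p)=F_{\rm H}(p')$. By (5), the right side of (6) equals $\langle u,v\rangle+\langle u',v'\rangle$, so $\langle u-u',v-v'\rangle\ge0$. If also $(u,v)=(u',v')$, then $\psi(w)=\psi(w')$, and so $z=z'$.

*Step 1: openness.* On $\Omega=(0,\infty)\times\operatorname{int}K_{\rm H}\times\mathbb R^m$ define the continuous map

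$$G(t,u,z):=\big(t,\ F_{\rm H}(u,tu^{-1},z)\big)\in\mathbb R\times V_{\rm H}\times\mathbb R^m.$$

If $G(t,u,z)=G(t,u',z')$, then $t\langle u-u',u^{-1}-(u')^{-1}\rangle\ge0$. Proposition 2.1(iv) gives $u=u'$, and then $z=z'$. So $G$ is injective. By Theorem 2.2, $G(\Omega)$ is open and $G^{-1}$ is continuous.

By Proposition 2.1(iii), the system (8) says that $v=tu^{-1}$ and $G(t,u,z)=(t,tf^0)$. Hence the set $T$ of $t\in(0,1]$ for which (8) is solvable is open in $(0,1]$. On $T$ the solution $p(t)$ is unique and continuous. Also $1\in T$, with $p(1)=p^0$.

*Step 2: boundedness.* Let $t\in T$ and $p(t)=(u,v,z)$. By (H1), $F_{\rm H}$ takes the same value at $p(t)$ and at $tp^0$. Therefore

$$0\le\langle u-te_{\rm H},v-te_{\rm H}\rangle=t\nu-t\langle e_{\rm H},u+v\rangle+t^2\nu,$$

so $\langle e_{\rm H},u+v\rangle\le2\nu$. All eigenvalues of $u$ and of $v=tu^{-1}$ thus lie in $(0,2\nu]$. Hence $u$ and $v$ are bounded on $T$, and

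$$\text{the eigenvalues of }u(t)\text{ lie in }[\,t/(2\nu),\ 2\nu\,].\tag{13}$$

Under Assumption 2.3, its part (ii) now shows that $z(t)$ is bounded.

Under Assumption 1.1, we argue as follows. By (5), $\langle\hat p(t),f^0\rangle=\nu$. For any $q\in D$, the left side of (6) for the pair $p(t),q$ is nonnegative. Consequently

$$\langle\hat p(t),F_{\rm H}(q)-f^0\rangle\ge-\nu-|\langle\hat q,f^0\rangle|\qquad(t\in T).$$

By Step 1, the vectors $F_{\rm H}(q)-f^0$ with $q\in D$ cover a neighborhood of $0$. So every linear functional is bounded below on $\{\hat p(t):t\in T\}$, and this set is bounded. In particular, $z(t)$ is bounded.

*Step 3: closedness.* Let $t_k\in T$ tend to $t\in(0,1]$. By Step 2 and (13), the points $(u(t_k),z(t_k))$ stay in a compact subset of $\operatorname{int}K_{\rm H}\times\mathbb R^m$. Any limit point $(u,z)$ satisfies $G(t,u,z)=(t,tf^0)$, so $t\in T$. Since $(0,1]$ is connected, $T=(0,1]$.

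Letting $t\to0$ in (8) shows that every accumulation point is an asymptotic solution.

(iii) Let $p^*$ be an asymptotic solution, and put $\delta=\langle\hat p^*,f^0\rangle$. Apply (7) to $p(t)$ and drop the nonnegative terms $\langle x(t),y^*\rangle$ and $\langle x^*,y(t)\rangle$. This gives $\tau(t)\kappa^*+\tau^*\kappa(t)\le t\delta$. Dividing by $t=\tau(t)\kappa(t)$, we find

$$\frac{\kappa^*}{\kappa(t)}+\frac{\tau^*}{\tau(t)}\le\delta.$$

Both terms are nonnegative and $\delta$ does not depend on $t$, so both assertions follow.

(iv) Delete the middle component of $F_{\rm H}(p(t))=tF_{\rm H}(p^0)$. By (H2),

$$\tau F(x/\tau,y/\tau,z/\tau)=tF(e,e,0).$$

Since $t/\tau=\kappa$, this is (10). Taking norms gives $\rho\le\kappa(t)\|F(e,e,0)\|$. ∎

### B. Proof of Theorem 3.1

(i) This is (5) after cancelling $\langle u,v\rangle$.

(ii) If $p^k\to p^*$ with $p^k\in D$ and $F_{\rm H}(p^k)\to0$, then (5) gives $\langle u^*,v^*\rangle=0$. Proposition 2.1(i) gives $u^*\circ v^*=0$.

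(iii) By (H1), $F_{\rm H}(p^0/k)=f^0/k\to0$. So the origin is asymptotically feasible.

(iv) An asymptotic solution with $\tau^*>0$ is admissible, so $F_{\rm H}(p^*)=0$ by continuity. By (H2) and $x^*\circ y^*=0$, the point $(x^*,y^*,z^*)/\tau^*$ solves the MiCP.

Conversely, let $(x,y,z)$ solve the MiCP, and put $p^*=((x,1),(y,0),z)$. Then $u^*\circ v^*=0$ and $F_{\rm H}(p^*)=(0,\langle x,y\rangle,0)=0$. By continuity, the sequence $p^*+p^0/k\in D$ shows that $p^*$ is an asymptotic solution.

(v) If the MiCP is strongly infeasible, take an accumulation point of the bounded path. By Theorem 3.2(ii) and (iv), it is an asymptotic solution with $\kappa^*>0$.

Conversely, let $p^*$ be any asymptotic solution with $\kappa^*>0$. Then $\tau^*=0$, so $\hat p^*=(x^*,0,-z^*)$. For $(x,y,z)\in K\times K\times\mathbb R^m$, apply (7) to $p=((x,1),(y,0),z)$. By (H2),

$$\kappa^*+\langle x,y^*\rangle+\langle x^*,y\rangle\le\langle(x^*,-z^*),F(x,y,z)\rangle.$$

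Division by $\kappa^*$ gives (9). The left side of (9) is at least $1$, so $\|(\bar x,\bar z)\|\,\|F(x,y,z)\|\ge1$ throughout $K\times K\times\mathbb R^m$. Hence $\rho>0$. ∎
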